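\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\beta^*}
\newcommand{\ep}{\varepsilon}

\title[Dividend barriers in the dual model]{On the Cost Functions for Which Dividend Barriers Are Optimal in the Dual Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G51, 93E20, 91G05, 45D05}

\begin{document}

\begin{abstract}
We study optimal dividends in the dual risk model with a continuous, positive, surplus-dependent cost rate $p$ and a discount rate $q>0$. We prove that a barrier strategy is optimal for every compound Poisson gain process with finite mean rate $\mu\geq p(0)$ if and only if $p(x)+qx$ is quasi-convex. For such gains and an arbitrary cost, a suitable barrier loses at most $D/q$, where $D$ measures the departure from quasi-convexity, and the factor $1/q$ is sharp. For locally Lipschitz $p$, both results extend to spectrally positive L\'evy gains which have unbounded variation or no positive drift. In the compound Poisson case we obtain the value function from one Volterra equation and, if $\mu>p(0)$, a necessary and sufficient condition for optimality of the lowest smooth-fit barrier. We confirm the conjecture of Marciniak and Palmowski that barriers can fail to be optimal, by an example with exponential gains that requires infinitely many bands.

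\vspace{3mm}

\noindent {\sc Keywords.} Dividends $\star$ dual model $\star$ barrier strategy $\star$ band strategy $\star$ quasi-convexity $\star$ Volterra equation $\star$ spectrally positive L\'evy process
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intr}

In the dividend problem of De Finetti \cite{Finetti}, a company chooses payments to its shareholders so as to maximize their expected present value before ruin. The basic question is whether it is enough to use a barrier, that is, to pay out whatever exceeds a fixed level. In the Cram\'er--Lundberg model the answer depends on the claim law. Band strategies are needed in general (Gerber \cite{Gerber}, Azcue and Muler \cite{AM}), and conditions under which one barrier suffices were given by Loeffen \cite{Loeffen} and, for surplus-dependent premiums, by Marciniak and Palmowski \cite{MPclassical}. For diffusions the relevant object is the net appreciation rate, which is the drift minus $qx$, where $q$ is the discount rate. Shreve et al.\ \cite{SLG} assume that it is nonincreasing and Alvarez \cite{Alvarez} that it is single-peaked. Saarinen \cite{Saarinen} recently found necessary and sufficient conditions for a given diffusion.

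In the dual model the company pays its costs continuously and receives random gains. For a constant cost rate, optimal barriers were computed by Avanzi et al.\ \cite{AGS} and Avanzi and Gerber \cite{AG}. Bayraktar et al.\ \cite{BKY} proved that a barrier is optimal when the surplus is a spectrally positive L\'evy process. Moreno-Franco et al.\ \cite{MPS} added a concave payoff at a random horizon to that model and found that a lower liquidation level may be needed. A surplus-dependent cost rate $p$, with compound Poisson gains, was considered by Marciniak and Palmowski \cite{MP}. Put
\[
c(x):=p(x)+qx ,
\]
and let $\bs$ be the lowest barrier at which smooth fit holds. The main result of \cite{MP}, Theorem 9 there, states that $\bs$ is optimal if the gains have a density, $p\in C^1$, and $c'>0$ on $[0,\bs]$. Its proof also uses that $c$ is nondecreasing above $\bs$. In \cite[Remark 10]{MP} it is conjectured that for general costs a barrier need not be optimal, even when $\bs$ is well defined.

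In this paper we find the exact class of costs for which barrier optimality holds regardless of the gain law. Let $p$ be continuous and positive, let $q>0$, and let the gains be compound Poisson with finite mean rate $\mu$. We prove the following.
\begin{itemize}
\item A barrier is optimal for all gains with $\mu\geq p(0)$ if and only if $c$ is quasi-convex (Theorem \ref{T:class}). In particular, every convex cost is covered, however fast it decreases.
\item For any $p$ and $\mu\geq p(0)$, a suitable barrier loses at most $D/q$, where $D$ is the height of the largest bump of $c$ (Theorem \ref{T:bound}). The factor $1/q$ cannot be improved.
\item For any $p$ and $\mu>p(0)$, the level $\bs$ exists, and it is optimal if and only if $c(x)\geq c(\bs)$ for all $x\geq\bs$ (Theorem \ref{T:beta}). Thus no hypothesis on $[0,\bs]$ is needed.
\item The conjecture is true. With exponential gains, a single interval on which $c$ decreases can force infinitely many bands (Example 2). The same example shows that \cite[Theorem 9]{MP} fails if no condition is imposed above $\bs$.
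\end{itemize}
When $p$ is locally Lipschitz, the first two results also hold for spectrally positive L\'evy gains with finite mean, provided that their drift is nonpositive in the bounded variation case. They therefore extend the barrier optimality of \cite{BKY} to surplus-dependent costs.

Our tool is a nonlinear Volterra equation for the derivative of the value function. Its starting point is the linear Fredholm equation for the derivative of a barrier value in \cite[Section 6.3]{MP}, combined with the device of \cite{AGS} of solving from the barrier downwards. The quasi-convexity condition is the counterpart of the condition in \cite{Alvarez}, and the inequality in Theorem \ref{T:beta} is the counterpart of condition (D2) in \cite{Saarinen}. All references to \cite{MP} are to the 2016 preprint; we have not been able to compare it with the journal version. The conference abstract \cite{Mtalk} announces, without stating them, necessary and sufficient conditions for a fixed model, and these may overlap with Theorem \ref{T:beta}.

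Section \ref{sec:dual} describes the model and Section \ref{sec:volterra} treats the Volterra equation. The main results are stated in Section \ref{sec:main}. Section \ref{sec:examples} contains the examples, and the remaining proofs are collected in Section \ref{sec:proofs}.

\section{The Dual Model}\label{sec:dual}

Throughout, $q>0$ and $p:[0,\infty)\to(0,\infty)$ is continuous. The cumulative gains form a L\'evy process $Z$ without negative jumps, with L\'evy measure $\nu$, Gaussian variance $\kappa\geq0$ and mean rate $\mu:=\E Z_1\in(0,\infty)$. We work under one of two assumptions.
\begin{itemize}
\item[(CP)] $Z_t=\sum_{i=1}^{N(t)}C_i$, where $N$ is a Poisson process with intensity $\lambda>0$ and the $C_i>0$ are i.i.d., independent of $N$, with an arbitrary distribution function $F=1-\bar F$ of finite mean.
\item[(L)] The cost $p$ is locally Lipschitz and, if $Z$ has bounded variation, its drift $\mu-\int y\,\nu(dy)$ is nonpositive.
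\end{itemize}

An admissible strategy $\pi$ consists of c\`adl\`ag processes $L$ and $X$, adapted to the augmented filtration of $Z$, such that $L$ is nondecreasing, $L_{0-}=0$, $X_{0-}=x$, and
\[
X_t=x-\int_0^tp(X_s)\,ds+Z_t-L_t,\qquad \Delta L_t\leq X_{t-}+\Delta Z_t,
\]
up to the ruin time $\sigma:=\inf\{t\geq0:X_t\leq0\}$. A gain may thus be paid out on arrival, and $X_\sigma=0$ on $\{\sigma<\infty\}$. We set
\[
v_\pi(x):=\E_x\int_{[0,\sigma]}e^{-qt}\,dL_t,\qquad v(x):=\sup_\pi v_\pi(x),
\]
and we call $\pi$ optimal if $v_\pi(x)=v(x)$ for every $x\geq0$. The generator of the uncontrolled surplus is
\[
\cA m=\cL m-pm',\qquad \cL m(x):=\mu m'(x)+\frac\kappa2m''(x)+\int_0^\infty\big(m(x+y)-m(x)-ym'(x)\big)\,\nu(dy).
\]
Under (CP) we have $\cL m(x)=\lambda\int_0^\infty(m(x+y)-m(x))\,dF(y)$. Applying $\cA-q$ to the function $m(x)=x$ gives
\[
\theta(x):=\mu-c(x).
\]

For $0\leq a\leq b$, the strategy $\pi_{a,b}$ reflects the surplus at $b$ and pays out everything as soon as the surplus is at or below $a$. Its value is denoted by $v_{a,b}$. The barrier strategy at $\beta$ is $\pi_\beta:=\pi_{0,\beta}$, with value $v_\beta$. Under (L) the reflected process is obtained pathwise by Picard iteration, since the Skorokhod map is Lipschitz in the supremum norm.

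Under (CP) we also use band strategies. Let $O\subset(0,\infty)$ be bounded and open; its components are the bands. The strategy $\pi_O$ lets the surplus drift down through $O$ and skips the complement of $O$ by paying dividends. Since there may be infinitely many bands, we define it by a time change. Put
\[
T(x):=\int_0^x\frac{\I_O(z)}{p(z)}\,dz,\qquad \varphi_t(x):=\inf\{z\geq0:T(z)\geq T(x)-t\},\quad 0\leq t\leq T(x).
\]
The path $t\mapsto\varphi_t(x)$ is nonincreasing and right-continuous, and it first reaches $0$ at time $T(x)$. As $\varphi_s(x)\leq z$ is equivalent to $s\geq T(x)-T(z)$, we have
\begin{equation}\label{flow}
\int_0^tf(\varphi_s(x))\,ds=\int_{(\varphi_t(x),x)\cap O}\frac{f(z)}{p(z)}\,dz
\end{equation}
for Borel $f\geq0$. Taking $f=p$ shows that $x-\varphi_t(x)-\int_0^tp(\varphi_s(x))\,ds$ is the Lebesgue measure of $(\varphi_t(x),x)\setminus O$. This is nondecreasing in $t$ and we take it as $L_t$. Under $\pi_O$ the surplus follows $\varphi_t(x)$ until ruin or the first gain, and after each gain the construction restarts from the new capital. The surplus is then bounded and lies in $O$ for almost all $t<\sigma$. For $O=(a,b)$ we recover $\pi_{a,b}$.

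Finally, we measure the bumps of $c$ on $[0,r]$ by
\[
D(r):=\max\big\{c(y)-\max(c(x),c(z)):\ 0\leq x\leq y\leq z\leq r\big\}\geq0 .
\]
The function $c$ is quasi-convex on $[0,r]$ precisely when $D(r)=0$. Since $c(x)\to\infty$, quasi-convexity on $[0,\infty)$ means that $c$ is nonincreasing up to some point, possibly $0$, and nondecreasing afterwards.

\section{The Volterra Equation}\label{sec:volterra}

In this section we assume (CP). The kernel
\[
k(y):=q+\lambda\bar F(y),\qquad y\geq0,
\]
is nonincreasing and takes values in $[q,q+\lambda]$. We write $f^\pm=\max(\pm f,0)$. For a parameter $\ell\geq0$, consider the equation
\begin{equation}\label{V}
p(x)w(x)=\Big(\ell-c(x)+\int_x^\infty k(z-x)w(z)\,dz\Big)^+,\qquad x\geq0 .
\end{equation}

\begin{lemma}\label{L:volterra}
Equation \eqref{V} has a unique continuous solution $w_\ell$ with compact support, and
\[
\Phi(\ell):=\ell+q\int_0^\infty w_\ell(z)\,dz
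\]
is an increasing homeomorphism of $[0,\infty)$. For fixed $\ell$ and $\lambda$, the number $\Phi(\ell)$ depends continuously on $\bar F\in L^1(0,\infty)$. For each $B>0$ there is a constant $K=K(p,q,\lambda,B)$, independent of $F$, such that
\begin{equation}\label{tail}
\int_y^\infty w_\ell(z)\,dz\leq K\Big(\ell-\min_{[y,\infty)}c\Big)^+\qquad\text{for }y\geq0,\ 0\leq\ell\leq qB .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell\leq qB$, $p_*:=\min_{[0,B]}p$ and $\gamma:=2(q+\lambda)/p_*$. For $y\in[0,B]$, equip $C[y,B]$ with the norm $\|f\|=\max_xe^{\gamma x}|f(x)|$ and put
\[
\cT f(x):=\frac1{p(x)}\Big(\ell-c(x)+\int_x^Bk(z-x)f(z)\,dz\Big)^+ .
\]
This map preserves order, and
\[
|\cT f_1(x)-\cT f_2(x)|\leq\frac{q+\lambda}{p_*}\|f_1-f_2\|\int_x^Be^{-\gamma z}\,dz\leq\frac12e^{-\gamma x}\|f_1-f_2\| .
\]
Let $w_\ell$ be its fixed point on $[0,B]$. The restriction of $w_\ell$ to $[y,B]$ is the fixed point there, so its norm is at most $2\|\cT0\|\leq2e^{\gamma B}p_*^{-1}(\ell-\min_{[y,\infty)}c)^+$. Since $c>\ell$ on $[B,\infty)$, the extension of $w_\ell$ by zero is continuous and solves \eqref{V}, and \eqref{tail} follows. Uniqueness holds because $B$ can be taken arbitrarily large.

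The iterates of $\cT$ starting from $0$ are nondecreasing in $\ell$, hence so is $w_\ell$. If $\tilde\cT$ and $\tilde w$ correspond to other data $\tilde\ell\leq qB$ and $\tilde F$, then on $[0,B]$
\[
\|w_\ell-\tilde w\|\leq2\|\cT w_\ell-\tilde\cT w_\ell\|\leq\frac{2e^{\gamma B}}{p_*}\Big(|\ell-\tilde\ell|+\lambda\|F-\tilde F\|_{L^1}\max w_\ell\Big).
\]
This proves both continuity statements. Finally, $\Phi$ is strictly increasing, $\Phi(0)=0$ and $\Phi(\ell)\geq\ell$.
\end{proof}

From now on, $\ell^*\in(0,\mu]$ is the unique root of
\begin{equation}\label{root}
\Phi(\ell^*)=\mu,
\end{equation}
and we write
\begin{equation}\label{H}
w:=w_{\ell^*},\qquad Q(x):=\ell^*+\int_x^\infty k(z-x)w(z)\,dz,\qquad H:=Q-c .
\end{equation}
The function $H$ is continuous and $pw=H^+$. From $k\geq q$ and \eqref{root} we get
\begin{equation}\label{H0}
H(0)\geq\mu-p(0).
\end{equation}
Let $b^*:=\sup\{x\geq0:c(x)<\ell^*\}\leq\ell^*/q$, with $\sup\emptyset=0$. By \eqref{tail},
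\begin{equation}\label{top}
w=0\quad\text{and}\quad H=\ell^*-c\leq0\qquad\text{on }[b^*,\infty).
\end{equation}
If $b^*>0$, then $c(b^*)=\ell^*$, so $H(b^*)=0$, and $H>0$ wherever $c<\ell^*$. In this case we put $a^*:=\min\{x\geq0:H(x)\geq0\}<b^*$. The next estimate is the key to barrier optimality, because its right-hand side involves the gains only through $b^*$.

\begin{lemma}\label{L:gap}
If $b^*>0$, then $H^-\leq D(b^*)$ on $[a^*,b^*]$.
\end{lemma}

\begin{proof}
Let $y\in[a^*,b^*]$ satisfy $H(y)<0$, and let $x$ be the last point of $[a^*,y]$ at which $H\geq0$. Then $w=0$ on $(x,y]$. As $k$ is nonincreasing,
\[
Q(y)\geq\ell^*+\int_y^\infty k(z-x)w(z)\,dz=Q(x)\geq c(x).
\]
Also $Q(y)\geq\ell^*=c(b^*)$. Hence $H^-(y)=c(y)-Q(y)\leq c(y)-\max(c(x),c(b^*))\leq D(b^*)$.
\end{proof}

\section{Optimal Dividend Strategy}\label{sec:main}

\subsection{Solution of the HJB equation}
The Hamilton--Jacobi--Bellman equation of the problem is
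\begin{equation}\label{hjb}
\max\{(\cA-q)m(x),\,1-m'(x)\}=0\quad\text{for }x>0,\qquad m(0)=0 .
\end{equation}
Under (CP), equations \eqref{V} and \eqref{root} solve it for every continuous positive cost.

\begin{theorem}\label{T:solution}
Assume {\rm(CP)}. Then
\[
v(x)=x+\int_0^xw(z)\,dz,\qquad x\geq0,
\]
and this is a $C^1$ solution of \eqref{hjb}. A band strategy $\pi_O$ is optimal if and only if $H\geq0$ on $O$ and $H\leq0$ almost everywhere outside $O$. In particular, $O=\{x>0:H(x)>0\}$ gives an optimal strategy.
\end{theorem}

This theorem and the three below are proved in the Appendix.

\subsection{Barrier strategies}
We begin with the level singled out in \cite{MP}, namely
\[
\bs:=\inf\{\beta>0:v_\beta'(\beta-)=1\}.
\]

\begin{theorem}\label{T:beta}
Assume {\rm(CP)} and $\mu>p(0)$. Then $0<\bs\leq\beta_1\leq b^*$, where $\beta_1$ is the first zero of $H$. The barrier strategy $\pi_{\bs}$ is optimal if and only if
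\begin{equation}\label{above}
p(x)+qx\geq p(\bs)+q\bs\qquad\text{for all }x\geq\bs .
\end{equation}
In that case $\bs=b^*$. Condition \eqref{above} holds whenever $c$ is quasi-convex on $[0,\infty)$.
\end{theorem}

Next we bound the loss incurred by using a single band, with no assumption on the shape of $c$.

\begin{theorem}\label{T:bound}
Assume {\rm(CP)} or {\rm(L)}. There are levels $0\leq a\leq b\leq\mu/q$, with $a=0$ if $\mu\geq p(0)$, such that
\begin{equation}\label{loss}
0\leq v(x)-v_{a,b}(x)\leq\frac{D(\mu/q)}{q}\qquad\text{for all }x\geq0 .
\end{equation}
In particular, if $\mu\geq p(0)$ and $c$ is quasi-convex on $[0,\mu/q]$, then a barrier strategy is optimal. The factor $1/q$ multiplying $D(\mu/q)$ cannot be replaced by a smaller one, even for exponential gains with $\mu>\sup p$.
\end{theorem}

Our main result is that quasi-convexity is also necessary. Moreover, it can be detected within any one scale family of gain laws, for instance the exponential one.

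\begin{theorem}\label{T:class}
Fix $p$, $q$ and a positive random variable $C$ with finite mean. The following are equivalent.
\begin{itemize}
\item[(a)] The function $c(x)=p(x)+qx$ is quasi-convex on $[0,\infty)$.
\item[(b)] A barrier strategy is optimal for every gain process with $\mu\geq p(0)$ for which {\rm(CP)} or {\rm(L)} holds.
\item[(c)] There is $\mu_0<\infty$ with the following property. Whenever $\lambda,s>0$ and $\lambda s\E C>\mu_0$, some $\pi_{a,b}$ is optimal for compound Poisson gains with intensity $\lambda$ and sizes distributed as $sC$.
\end{itemize}
Statement {\rm(b)} with the restriction $\mu\geq p(0)$ removed holds if and only if $c$ is nondecreasing.
\end{theorem}

\begin{remark}\rm
The conjecture of \cite[Remark 10]{MP} therefore holds for every cost such that $c$ is not quasi-convex. For each such cost there are exponential gains, with $\mu$ as large as we please, for which $\bs$ is well defined and no barrier is optimal.
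\end{remark}

\section{Examples}\label{sec:examples}

\textit{Example 1.}
If $p$ is convex, so is $c$. Under (CP), the barrier $\bs$ is then optimal whenever $\mu>p(0)$. This covers the cost $p(x)=p_0+0.1/(1+x)$ for every $q>0$, whereas \cite[Example 3]{MP} requires $q>0.1$. For the S-shaped cost $p(x)=1+e^{-x^2}$ we have $c'(x)=q-2xe^{-x^2}$, so the statements (a)--(c) of Theorem \ref{T:class} hold precisely when $q\geq\sqrt{2/e}$.

\medskip
\textit{Example 2.}
We construct a $C^1$ cost which satisfies the stated hypotheses of \cite[Theorem 9]{MP}, for which $c$ has just one interval of decrease, and for which no strategy $\pi_O$ with finitely many bands is optimal.

Take $q=1$, $\lambda=4$ and exponential gains with mean $1$, so that $\mu=4$ and $k(y)=1+4e^{-y}$. Let
\[
V(x):=(x-1)^2(2-x)^3\sin\frac1{2-x},\quad V(2):=0,\qquad U(t):=t^2(t-1)(2-t).
\]
For small $\eta>0$, put $b:=2+2\eta$ and define $u\in C^1[0,b]$ by
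\[
u(x):=\begin{cases}\eta(1-x)^2,&0\leq x\leq1,\\ \eta^3V(x),&1\leq x\leq2,\\ \eta\,U((x-2)/\eta),&2\leq x\leq b.\end{cases}
\]
On $[0,b]$ set
\[
g(x):=\int_0^xu^+(z)\,dz,\qquad J(x):=\int_x^be^{x-z}u^+(z)\,dz,\qquad p(x):=\frac{4-x-g(x)+4J(x)}{1+u(x)} .
\]
Then $p$ is $C^1$ and $p(x)=4-x+O(\eta)>0$. Differentiating $(1+u)p$ and using $J'=J-u^+$ gives
\begin{equation}\label{cprime}
(1+u)c'=4J-4u^+-u^--pu' .
\end{equation}
Since $U'(2)=-4$, we have $p'(b)=4p(b)-1>0$. We may therefore extend $p$ to a $C^1$ function which is nondecreasing and bounded by $3$ on $[b,\infty)$.

Let $\ell:=c(b)=4-g(b)$ and $w:=u^+\I_{[0,b]}$. On $[0,b]$,
\[
\ell-c(x)+\int_x^\infty k(z-x)w(z)\,dz=4-x-p(x)-g(x)+4J(x)=p(x)u(x),
\]
and beyond $b$ the left-hand side is negative. So $w$ solves \eqref{V} and $\Phi(\ell)=4$. Consequently $\ell=\ell^*$ and $H=pu$ on $[0,b]$. Thus $H$ takes both signs in every left neighbourhood of $2$. An open set with finitely many components either contains such a neighbourhood or misses one. By Theorem \ref{T:solution}, every optimal band strategy has infinitely many bands, and in particular no barrier is optimal.

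We now read the shape of $c$ from \eqref{cprime}, for $\eta$ small. On $[0,2]$ we have $J\geq e^{-3}\eta^2\int_1^2U(t)\,dt>0$. The remaining terms on the right of \eqref{cprime} add up to $\eta(1-x)(2p-4(1-x))\geq0$ on $[0,1]$, and they are $O(\eta^3)$ on $[1,2]$. Hence $c'>0$ on $[0,2]$. For $x=2+\eta t$ with $t\in[0,2]$,
\[
(1+u)c'/p=t(4t^2-9t+4)+e_\eta(t),\qquad e_\eta:=(4J-4u^+-u^-)/p .
\]
Here $e_\eta(0)>0$. Both $e_\eta$ and its Lipschitz constant in $t$ are $O(\eta)$, because $u'$, $J'$ and $p'$ are bounded on $[0,b]$ uniformly in $\eta$. The cubic increases at $0$ and has the simple zeros $0$ and $(9\pm\sqrt{17})/8\in(0,2)$. So $c$ increases, then decreases on one subinterval of $(2,b)$, and then increases again.

Finally, $p'=-1+O(\eta)$ on $[0,1]$, and $p(0)=4(1+J(0))/(1+\eta)<4$ because $J(0)\leq\eta/3+O(\eta^2)$. Hence $\sup p<\mu$, and the uncontrolled surplus (with $p=p(0)$ on the negative half-line) tends to infinity, as \cite{MP} assumes. Theorem \ref{T:beta} gives $0<\bs\leq\beta_1=1$. Thus $-p'-q<0$ on $[0,\bs]$, although $\pi_{\bs}$ is not optimal.

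\medskip
\textit{Example 3.}
We show that \eqref{loss} is sharp for every $q>0$. For an integer $n\geq3$, take $\lambda=1/n$ and exponential gains with mean $n^5$, so that $\mu=n^4$. Put $x_i:=(n^4-n^{4-i})/q$ for $i=1,2,3$. Let $\theta$ be the continuous function which equals $1$, $0$ and $2$ on
\[
I_1=[0,x_1],\qquad I_2=[x_1+1/q,x_2],\qquad I_3=[x_2+1/q,x_3],
\]
respectively, is affine between these intervals, and has slope $-q$ beyond $x_3$. The cost $p(x):=\mu-qx-\theta(x)$ satisfies $n-2\leq p\leq\mu-1$, and $D(\mu/q)=1$. Since $p(x)\leq\mu-qx$ on $[0,x_3]$, drifting across any $I_i$ takes at least the time $t_n:=q^{-1}\log(n-1)$. Let $\tau$ be the minimum of $t_n$ and the time of the first gain. Then $\ep_n:=\E e^{-q\tau}\to0$.

By Lemma \ref{L:verif} below with $g=0$,
\[
v_{a,b}(x)-x=\E_x\int_0^\sigma e^{-qt}\theta(X_t)\,dt .
\]
As $\theta\geq0$ on $[0,x_3]$, the barriers at $x_1$ and $x_3$ show that
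\[
v(x_2)-x_2\geq(1-\ep_n)/q,\qquad v(x_3)-x_3\geq2(1-\ep_n)/q .
\]
Now take any $a\leq b$. If $b\leq x_2$, then $\theta(X_t)\leq1$, so $v_{a,b}(x_3)-x_3\leq1/q$. If $b>x_2$, the surplus started at $x_2$ stays in $I_2$ before $\tau\wedge\sigma$, so $v_{a,b}(x_2)-x_2\leq2\ep_n/q$. In both cases
\[
\sup_{x\geq0}\big(v(x)-v_{a,b}(x)\big)\geq(1-3\ep_n)/q .
\]

\section{Appendix}\label{sec:proofs}

\subsection{A verification lemma}
We use the standard verification argument, keeping track of the terms that are usually discarded.

\begin{lemma}\label{L:verif}
Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and eventually constant, of class $C^1$ under {\rm(CP)} and of class $C^2$ under {\rm(L)}. Put $m(x):=x+g(x)$. For an admissible $\pi$, let $L^c$ be the continuous part of $L$ and define the nondecreasing process
\[
\Lambda_t:=\int_0^tg'(X_s)\,dL^c_s+\sum_{0\leq s\leq t}\big(g(X_s+\Delta L_s)-g(X_s)\big).
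\]
Then
\begin{equation}\label{dynkin}
v_\pi(x)+\E_x\int_{[0,\sigma]}e^{-qt}\,d\Lambda_t+g(0)\,\E_xe^{-q\sigma}\leq m(x)+\E_x\int_0^\sigma e^{-qt}(\cA-q)m(X_t)\,dt ,
\end{equation}
with equality if $X$ is bounded.
\end{lemma}

\begin{proof}
Since $X_{s-}+\Delta Z_s=X_s+\Delta L_s$, each jump of $m(X)$ splits as
\[
\big[m(X_{s-}+\Delta Z_s)-m(X_{s-})\big]-\big[m(X_s+\Delta L_s)-m(X_s)\big].
\]
It\^o's formula, which under (CP) is the change of variables formula for paths of finite variation, gives
\[
e^{-q(t\wedge\sigma)}m(X_{t\wedge\sigma})+\int_{[0,t\wedge\sigma]}e^{-qs}\,d(L_s+\Lambda_s)=m(x)+\int_0^{t\wedge\sigma}e^{-qs}(\cA-q)m(X_s)\,ds+M_t .
\]
Here $M$ consists of the Brownian integral and the compensated jumps. It is a martingale with mean zero, because $m$ is Lipschitz and $\int(y\wedge y^2)\,\nu(dy)<\infty$. The function $(\cA-q)m$ is locally bounded and bounded above. The first term on the left has expectation
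\[
g(0)\,\E_x[e^{-q\sigma};\sigma\leq t]+e^{-qt}\,\E_x[m(X_t);\sigma>t].
\]
The second summand is nonnegative, and it tends to $0$ if $X$ is bounded. It remains to take expectations and let $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T:solution}}
Let $g(x):=\int_0^xw(z)\,dz$ and $m(x):=x+g(x)$. By Fubini's theorem, $\cL m(x)=\mu+\lambda\int_x^\infty\bar F(z-x)w(z)\,dz$. Therefore
\begin{equation}\label{gen}
(\cA-q)m(x)=-p(x)w(x)-c(x)+\Big(\mu-q\int_0^\infty w(z)\,dz\Big)+\int_x^\infty k(z-x)w(z)\,dz .
\end{equation}
The bracket equals $\ell^*$ by \eqref{root}, so
\begin{equation}\label{Hminus}
(\cA-q)m=-H^++H=-H^-,\qquad 1-m'=-H^+/p .
\end{equation}
Thus $m$ solves \eqref{hjb}, and $v\leq m$ by Lemma \ref{L:verif}. For a band strategy the same lemma gives
\begin{equation}\label{regret}
m(x)-v_{\pi_O}(x)=\E_x\int_0^\sigma e^{-qt}H^-(X_t)\,dt+\E_x\int_{[0,\sigma]}e^{-qt}\,d\Lambda_t .
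\end{equation}
Before the first gain, the chain rule and \eqref{flow} yield
\[
\Lambda_t=g(x)-g(\varphi_t(x))-\int_0^t(pw)(\varphi_s(x))\,ds=\int_{(\varphi_t(x),x)\setminus O}w(z)\,dz ,
\]
and the same formula describes the increments of $\Lambda$ from each restart on. If $H\geq0$ on $O$ and $H\leq0$ a.e.\ outside $O$, both terms on the right of \eqref{regret} therefore vanish. This applies to $O=\{x>0:H(x)>0\}$, which is bounded by \eqref{top}. Hence $v=m$, and the stated conditions are sufficient for optimality.

Conversely, restricting the expectations in \eqref{regret} to the event that no gain occurs in $[0,T(x)]$, we get
\[
v(x)-v_{\pi_O}(x)\geq e^{-(q+\lambda)T(x)}\int_0^x\frac{\I_O(z)H^-(z)+(1-\I_O(z))H^+(z)}{p(z)}\,dz .
\]
If $\pi_O$ is optimal, the integrand vanishes a.e.\ on $(0,\infty)$. As $H$ is continuous and $O$ is open, the conditions follow. \qed

\subsection{Proof of Theorem \ref{T:beta}}
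\textit{Step 1: the smooth-fit equation.} For $\beta>0$ and real $r$, let $u_{\beta,r}\in C[0,\beta]$ solve the linear equation
\begin{equation}\label{linear}
p(x)u(x)=r-c(x)+\int_x^\beta k(z-x)u(z)\,dz .
\end{equation}
As in Lemma \ref{L:volterra}, it is the fixed point of an order-preserving contraction. By iteration, a continuous function satisfying \eqref{linear} with $\leq$ (respectively $\geq$) in place of equality lies below (respectively above) $u_{\beta,r}$. The solution is affine and nondecreasing in $r$, so the equation $r+q\int_0^\beta u_{\beta,r}(z)\,dz=\mu$ has a unique root $r_\beta$.

Put $m(x):=x+\int_0^{x\wedge\beta}u_{\beta,r_\beta}(z)\,dz$. The computation \eqref{gen} shows that $(\cA-q)m=0$ on $[0,\beta)$. Under $\pi_\beta$ the surplus moves within $[0,\beta]$, where $m$ is $C^1$, and dividends are taken from $[\beta,\infty)$, where $m$ has slope one. The proof of Lemma \ref{L:verif} thus applies with $\Lambda=0$ and gives $m=v_\beta$. Hence $v_\beta'(\beta-)=1+(r_\beta-c(\beta))/p(\beta)$. Writing $u_\beta:=u_{\beta,c(\beta)}$, we conclude that
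\[
v_\beta'(\beta-)=1\quad\Longleftrightarrow\quad\Psi(\beta):=c(\beta)+q\int_0^\beta u_\beta(z)\,dz=\mu .
\]
Fix $B>\beta$. Extended by zero, $u_\beta$ solves the equation
\[
p(x)u(x)=c(\beta)-c(x\wedge\beta)+\int_x^Bk(z-x)u(z)\,dz\qquad\text{on }[0,B].
\]
Its free term depends continuously on $\beta$ in the supremum norm. So $\Psi$ is continuous on $[0,\infty)$, with $\Psi(0)=p(0)<\mu$.

\textit{Step 2: existence of $\bs$.} By \eqref{H0}, $H(0)>0$. Hence $b^*>0$ by \eqref{top}, and $0<\beta_1\leq b^*$. Since $k$ is nonincreasing and $Q(\beta_1)=c(\beta_1)$, for $x\leq\beta_1$ we have
\[
p(x)w(x)=H(x)\leq c(\beta_1)-c(x)+\int_x^{\beta_1}k(z-x)w(z)\,dz .
\]
Thus $w\leq u_{\beta_1}$ on $[0,\beta_1]$. Using $k\geq q$, we obtain
\[
\Psi(\beta_1)\geq Q(\beta_1)+q\int_0^{\beta_1}w(z)\,dz\geq\Phi(\ell^*)=\mu .
\]
Therefore $\bs\in(0,\beta_1]$ and $\Psi(\bs)=\mu$.

\textit{Step 3: the criterion.} Assume \eqref{above} and let $r:=c(\bs)$. By \eqref{V}, the function $w_r$ satisfies \eqref{linear} on $[0,\bs]$ with $\geq$, so $w_r\geq u_{\bs}$ there. Hence $\Phi(r)\geq\Psi(\bs)=\mu$, that is, $r\geq\ell^*$. By \eqref{above}, $c\geq\ell^*$ on $[\bs,\infty)$, so $b^*\leq\bs$. Together with Step 2, this gives $\bs=\beta_1=b^*$. Thus $H>0$ on $[0,\bs)$ and $H\leq0$ on $[\bs,\infty)$, and $\pi_{\bs}$ is optimal by Theorem \ref{T:solution}.

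Conversely, let $\pi_{\bs}$ be optimal. By Theorem \ref{T:solution} and continuity, $H(\bs)=0$ and $H\leq0$ on $[\bs,\infty)$. On that half-line we then have $w=0$ and $H=\ell^*-c$, which gives \eqref{above}.

Finally, suppose that $c$ is quasi-convex and that $c(z)<c(\bs)$ for some $z>\bs$. Then $c\geq c(\bs)$ on $[0,\bs]$, so $u_{\bs}\leq0$ by comparison. This leads to $\mu=\Psi(\bs)\leq c(\bs)\leq c(0)=p(0)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{T:bound}}
Sharpness was shown in Example 3. Write $B:=\mu/q$ and $D:=D(B)$.

Assume (CP). If $b^*=0$, then $v(x)=x$ and we take $a=b=0$. Otherwise we take $a=a^*$ and $b=b^*\leq B$. By \eqref{H0}, $a=0$ if $\mu\geq p(0)$. Since $w$ vanishes outside $[a,b]$, we have $\Lambda=0$ in \eqref{regret} for $O=(a,b)$. Lemma \ref{L:gap} now gives \eqref{loss}.

Assume (L). We approximate $Z$ by compound Poisson processes and pass to the limit in \eqref{Hminus} after smoothing.

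\textit{Step 1: the approximating models.} Let
\[
\nu_n:=\nu|_{(1/n,\infty)}+(\kappa n^2+\mu n)\,\delta_{1/n},\qquad\mu_n:=\int y\,\nu_n(dy)\geq\mu,\qquad p_n:=p+\mu_n-\mu .
\]
Consider the (CP) model with L\'evy measure $\nu_n$ and cost $p_n$. Its generator is $\cA_nf=\cL_nf-pf'$, where
\[
\cL_nf(x):=\mu f'(x)+\int_0^\infty\big(f(x+y)-f(x)-yf'(x)\big)\,\nu_n(dy).
\]
It has the same functions $\theta$ and $D(\cdot)$ as the original model. Write its value function as $x+g_n(x)$, and write $H_n,a_n,b_n$ for its $H,a^*,b^*$. By \eqref{Hminus},
\begin{equation}\label{eqn}
(\cA_n-q)g_n+\theta=-H_n^- .
\end{equation}
If $b_n=0$ for some $n$, then $g_n=0$ and $\theta\leq0$. Lemma \ref{L:verif} with $g=0$ then gives $v(x)=x$, and we take $a=b=0$. So assume that $b_n>0$ for all $n$.

The function $g_n$ is nondecreasing, zero on $[0,a_n]$ and constant on $[b_n,\infty)$. Evaluating \eqref{eqn} at $b_n$ gives $qg_n(b_n)=\theta(b_n)\leq\mu-qb_n$. Hence $b_n\leq B$ and $0\leq g_n\leq B$. Lemma \ref{L:gap} and \eqref{top} give
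\begin{equation}\label{Hn}
H_n^-(x)\leq D+|c(x)-c(x\wedge b_n)|\qquad\text{for }x\geq a_n .
\end{equation}
If $\mu\geq p(0)$, then $\mu_n\geq p_n(0)$ and $a_n=0$.

\textit{Step 2: a uniform bound near $a_n$.} Let
\[
\psi(\alpha):=-\mu\alpha+\frac\kappa2\alpha^2+\int_0^\infty(e^{-\alpha y}-1+\alpha y)\,\nu(dy),
\]
and define $\psi_n$ in the same way with $(0,\nu_n)$ in place of $(\kappa,\nu)$. Then $\psi_n(\alpha)\to\psi(\alpha)$ for each $\alpha>0$. Assumption (L) implies that $\lim_{\alpha\to\infty}\psi(\alpha)/\alpha\in[0,\infty]$. We can therefore fix $\alpha>0$ such that $\psi_n(\alpha)+\alpha\min_{[0,B]}p>q$ for all large $n$. For such $n$, the function $h(x):=B(1-e^{-\alpha(x-a_n)})$ satisfies
\[
(\cA_n-q)h(x)+\theta(x)=-Be^{-\alpha(x-a_n)}\big(\psi_n(\alpha)+\alpha p(x)-q\big)-c(x)<0\qquad\text{on }[a_n,B].
\]
Suppose that $g_n-h$ is positive somewhere on $[a_n,\infty)$. It vanishes at $a_n$ and decreases beyond $B$, so it has a positive maximum at some $\hat x\in(a_n,B]$. There $g_n'=h'>0$, so $H_n(\hat x)>0$, and \eqref{eqn} gives $(\cA_n-q)(g_n-h)(\hat x)>0$. But at a positive maximum this expression is negative. Hence $g_n\leq h$ on $[a_n,\infty)$, and
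\begin{equation}\label{boundary}
g_n(x)\leq\alpha B(x-a_n)^+\qquad\text{for }x\geq0 .
\end{equation}

\textit{Step 3: passage to the limit.} By Helly's theorem we may pass to a subsequence along which $a_n\to a$, $b_n\to b$ and $g_n$ converges pointwise. Let $g$ be the right-continuous version of the limit. It is constant on $[b,\infty)$, and $g(a)=0$ by \eqref{boundary}.

Fix a smooth probability density $\phi$ supported in $[1/2,1]$. For $0<\ep<1$ write $f^\ep(x):=\int f(x+\ep y)\phi(y)\,dy$. As $\cL_n$ commutes with translations, averaging \eqref{eqn} gives
\begin{equation}\label{averaged}
(\cA_n-q)g_n^\ep(x)+\theta^\ep(x)=-(H_n^-)^\ep(x)+\int\big(p(x+\ep y)-p(x)\big)g_n'(x+\ep y)\phi(y)\,dy .
\end{equation}
Let $K_1$ be the product of $\max\phi$ and the Lipschitz constant of $p$ on $[0,B+1]$. Since $g_n'\geq0$, for $x\leq B$ the last integral is bounded in absolute value by $K_1(g_n(x+\ep)-g_n(x+\ep/2))$. The limit of this bound as $n\to\infty$ is at most $K_1(g(x+\ep)-g(x))$.

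For fixed $\ep$, the functions $g_n^\ep$ and their first three derivatives are uniformly bounded and converge pointwise to those of $g^\ep$. Hence $\cA_ng_n^\ep\to\cA g^\ep$ pointwise: we use dominated convergence for the part $\nu|_{(1/n,\infty)}$ of $\nu_n$ and Taylor's formula for the atom at $1/n$. Let $\omega$ be the modulus of continuity of $c$ on $[0,B+1]$, and put
\[
m_\ep(x):=x+g^\ep(x),\qquad r_\ep(x):=K_1\big(g(x+\ep)-g(x)\big)+2\omega(\ep).
\]
Letting $n\to\infty$ in \eqref{averaged} and using \eqref{Hn}, we obtain
\begin{equation}\label{twosided}
(\cA-q)m_\ep\leq r_\ep\quad\text{on }[0,B],\qquad(\cA-q)m_\ep\geq-D-r_\ep\quad\text{on }[a,b].
\end{equation}
The first inequality also holds for $x>B$, where its left-hand side equals $\theta(x)-qg(B)<0$. The functions $r_\ep$ are uniformly bounded and, by right-continuity of $g$, tend to $0$ at every point as $\ep\downarrow0$.

\textit{Step 4: verification.} For any admissible $\pi$, Lemma \ref{L:verif} and \eqref{twosided} give
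\[
v_\pi(x)\leq m_\ep(x)+\E_x\int_0^\sigma e^{-qt}r_\ep(X_t)\,dt .
\]
Letting $\ep\downarrow0$, we get $v(x)\leq x+g(x)$ by dominated convergence.

Under $\pi_{a,b}$ the surplus lies in $[a,b]$ before ruin, and \eqref{dynkin} is an equality. Reflection at $b$ contributes nothing to $\Lambda$, because $g^\ep$ is constant on $[b,\infty)$. The payment at time $\sigma$ contributes at most $g^\ep(a)-g^\ep(0)$. Hence
\[
v_{a,b}(x)\geq m_\ep(x)-g^\ep(a)-\frac Dq-\E_x\int_0^\sigma e^{-qt}r_\ep(X_t)\,dt .
\]
As $g^\ep(a)\to g(a)=0$, it follows that $v_{a,b}(x)\geq x+g(x)-D/q\geq v(x)-D/q$. \qed

\subsection{Proof of Theorem \ref{T:class}}
Theorem \ref{T:bound} shows that (a) implies (b), and (b) implies (c) with $\mu_0=p(0)$.

Suppose that (a) fails, and let $\mu_0$ be given. By continuity there are $0\leq x_0<x_1<x_2$ and $\delta>0$ such that
\[
c\leq c(x_2)-2\delta\quad\text{on }[x_0,x_1],\qquad\ell_0:=\min_{[x_2,\infty)}c\leq c(x_2)-2\delta .
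\]
Let $x_3>x_2$ be a point with $c(x_3)=\ell_0$. We shall find $\lambda$ and $s$ for which
\begin{equation}\label{goal}
\mu>\max(\mu_0,p(0)),\qquad H(x_2)<0,\qquad\ell^*>\ell_0 .
\end{equation}
Then $H(0)>0$ by \eqref{H0}, and $H(x_3)\geq\ell^*-\ell_0>0$. So $H$ is negative at a point lying between two points where it is positive. By Theorem \ref{T:solution} no $\pi_{a,b}$ is optimal, and (c) fails.

\textit{Step 1: choice of $\lambda$.} Put $B:=c(x_2)/q>x_2$ and $\rho:=1-\delta/c(x_2)\in(0,1)$. Choose $s_0$ with $\p(s_0C>B)\geq\rho$. For $s=s_0$ and any $\lambda$ we then have $\rho(q+\lambda)\leq k\leq q+\lambda$ on $[0,B]$. We claim that $H(x_2)<0$ for all large $\lambda$.

Suppose that $H(x_2)\geq0$. Then
\begin{equation}\label{carry}
\ell^*+\int_{x_2}^\infty k(z-x)w(z)\,dz\geq\rho\,c(x_2)=c(x_2)-\delta\qquad\text{for }0\leq x\leq x_2 .
\end{equation}
Indeed, this is clear if $\ell^*\geq c(x_2)$. Otherwise $w$ vanishes beyond $B$, and $k(z-x)\geq\rho k(z-x_2)$ for $x_2\leq z\leq B$, so the left-hand side is at least $\rho Q(x_2)\geq\rho\,c(x_2)$. From \eqref{carry} we get
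\[
p(x)w(x)\geq H(x)\geq\delta+\rho\lambda\int_x^{x_1}w(z)\,dz\qquad\text{for }x\in[x_0,x_1].
\]
Let $P:=\max_{[x_0,x_1]}p$. Integrating this differential inequality for $\int_x^{x_1}w(z)\,dz$ and using \eqref{root}, we find
\[
\frac{\delta}{\rho\lambda}\Big(e^{\rho\lambda(x_1-x_0)/P}-1\Big)\leq\int_{x_0}^{x_1}w(z)\,dz\leq\frac\mu q=\frac{\lambda s_0\E C}{q}.
\]
This is impossible for large $\lambda$, which proves the claim. Fix $\lambda$ so large that $H(x_2)<0$ and $\lambda s_0\E C>\max(\mu_0,p(0))$.

\textit{Step 2: choice of $s$.} If $\ell^*>\ell_0$ for $s=s_0$, then \eqref{goal} already holds. Assume that $\ell^*\leq\ell_0$ for $s=s_0$. Let $K=K(p,q,\lambda,B)$ be as in Lemma \ref{L:volterra}, and choose $\ell_1\in(\ell_0,\ell_0+\delta)$ with $(q+\lambda)K(\ell_1-\ell_0)<\delta$. Note that $\ell_1<qB$.

Write $\Phi_s$ for the function $\Phi$ corresponding to gains $sC$. The tails of $sC$ and $s'C$ are at $L^1$ distance $|s-s'|\,\E C$. So, by Lemma \ref{L:volterra}, the function $s\mapsto\Phi_s(\ell_1)$ is continuous and bounded. Moreover $\Phi_{s_0}(\ell_1)>\lambda s_0\E C$, because $\Phi_{s_0}$ is strictly increasing. Hence there is $s>s_0$ with $\Phi_s(\ell_1)=\lambda s\E C$. For this $s$ we have $\ell^*=\ell_1>\ell_0$ and, by \eqref{tail},
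\[
H(x_2)\leq\ell_1-c(x_2)+(q+\lambda)K(\ell_1-\ell_0)<0 .
\]
This proves \eqref{goal}, and with it the equivalence of (a), (b) and (c).

\textit{Step 3: gains with arbitrary mean rate.} Let $c$ be nondecreasing. If $\mu\geq p(0)$, a barrier is optimal by (b). If $\mu<p(0)$, then $\theta<0$, and Lemma \ref{L:verif} with $g=0$ shows that $\pi_0$ is optimal.

Conversely, assume that (b) holds without the restriction on $\mu$. Then $c$ is quasi-convex. If it is not nondecreasing, then $c_*:=\min c<c(0)$. Take compound Poisson gains with $\lambda=1$ and $\mu=c_*+\ep$, where $\ep>0$. By \eqref{tail}, $\Phi(c_*)=c_*$. Hence $c_*<\ell^*\leq c_*+\ep$ and $q\int_0^\infty w(z)\,dz=\mu-\ell^*<\ep$. It follows that $H>0$ at a minimizer of $c$, while
\[
H(0)\leq c_*+\ep-c(0)+(q+1)\ep/q<0
\]
for small $\ep$. By Theorem \ref{T:solution}, the first fact rules out $\pi_0$ and the second rules out every $\pi_\beta$ with $\beta>0$. This contradiction shows that $c$ is nondecreasing. \qed

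\end{document}
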